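# Unbalanced W-Flow Can Lose Its Mass: Recurrence and Transience under Marginal Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced W-Flow (UW-Flow) relaxes the marginal constraints of the Sinkhorn divergence to reduce minibatch noise. Its velocity identifies the target under a full-support assumption, but this does not show that the dynamics reach the target. We prove that on $\mathbb R^d$ the population flow obeys a version of Pólya's dichotomy for random walks. Fix any compactly supported target, any finite marginal penalty, and an initial density with finite entropy and logarithmic moment. If $d\le2$, a fixed fraction of the mass reaches a fixed neighborhood of the target, however far away it starts. If $d\ge3$ and the initial density is sufficiently dilated or translated, nearly all of the mass escapes to infinity. In $d\ge3$, nearly all mass also escapes for widely separated full-dimensional modes and an initialization at the scale of the data. Finally, for compactly supported targets in a linear subspace of codimension at least three, a centered isotropic Gaussian initialization with variance above an explicit threshold never converges. This last result also holds, with a different threshold, for the mean minibatch flow at every batch size.

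## 1 Introduction

W-Flow (Han et al., 2026) trains a one-step generator to follow the Wasserstein gradient flow of the Sinkhorn divergence. Jeon et al. (2026) replace this energy by its unbalanced version and obtain UW-Flow. They show that its leading minibatch error stays bounded as matched, finitely supported modes move apart, whereas the balanced error grows. As they point out, this compares each estimator with its own population field. It does not tell us whether the relaxed field is a good one to follow.

The balanced field has a guarantee of this kind. For a compactly supported target and initial density, Feng (2026) proves $\limsup_t W_2^2(q_t,p)<5.02\,\varepsilon d$, where $\varepsilon$ is the entropic coefficient. We show that marginal relaxation destroys this guarantee in every dimension $d\ge3$. Far from the data, the relaxed attraction has a Gaussian tail, and self-repulsion spreads the generated mass much as a diffusion would.

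Our main result, Theorem 1, makes this precise for every compactly supported target, with no symmetry assumption. In dimensions one and two, a unit Gaussian started at distance $L$ delivers a fixed fraction of its mass to a fixed neighborhood of the target in time polynomial in $L$. In higher dimensions, the fraction that arrives tends to zero with $L$, uniformly in time. Theorem 2 gives the same loss for separated full-dimensional modes and an initialization that covers all of them.

Theorem 3 concerns targets that are rotation invariant in at least three coordinates, which includes all targets in a linear subspace of codimension three. For these, an arbitrarily small isotropic Gaussian component of variance $\sigma^2>\varepsilon$ in an invariant initialization prevents convergence for every finite marginal penalty $\tau$. If $\sigma^2>2\tau+\varepsilon$, the mean minibatch flow also fails at every batch size.

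## 2 Related Work

**Balanced and relaxed Sinkhorn flows.** Hardion and Lacombe (2026) prove convergence of the balanced flow between Gaussians with nonsingular initial covariance. The bound of Feng (2026) uses the entropy identity along the flow and positive definiteness of the self coupling. We use localized forms of both. For relaxed energies on a compact domain, Shen et al. (2026) exhibit a stationary Dirac mass and prove convergence under coverage and Poincaré assumptions along the trajectory. They leave open whether nondegenerate initializations can fail. Our results concern densities on $\mathbb R^d$ and assume nothing about the trajectory.

**Kernel flows.** At $\tau=0$, UW-Flow is the gradient flow of the Gaussian maximum mean discrepancy, and our theorems include this case. Arbel et al. (2019) observed numerically that some of its particles move away from the target. Chizat et al. (2026) and Rosenzweig et al. (2026) study long-time behavior for Riesz and energy kernels. To our knowledge, the dichotomy below has not been established for Gaussian or unbalanced flows.

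**Diffusion and recurrence.** Entropy dissipation for positive definite repulsion is the basis of the particle approximation of porous medium equations by Lions and Mas-Gallic (2001). The exponent $1+\theta$ below is the homogeneity degree of the unbalanced plan (Lacombe, 2022). The dimension threshold is that of Pólya (1921), and our test functions are the classical ones for diffusions (Khasminskii, 1960).

## 3 Preliminaries

### 3.1 The UW-Flow Velocity

Fix $\varepsilon>0$, $0\le\tau<\infty$, and a compactly supported target $p\in\mathcal P(\mathbb R^d)$. Let
$$\mathrm{UOT}(q,p)=\inf_{\gamma\ge0}\int\tfrac12|x-y|^2d\gamma+\tau\,\mathrm{KL}(\gamma_1\|q)+\tau\,\mathrm{KL}(\gamma_2\|p)+\varepsilon\,\mathrm{KL}(\gamma\|q\otimes p).$$
The energy of UW-Flow is the divergence $\mathrm{UOT}(q,p)-\frac12\mathrm{UOT}(q,q)-\frac12\mathrm{UOT}(p,p)$ of Séjourné et al. (2019). Set
$$K(x)=e^{-|x|^2/2\varepsilon},\qquad\lambda=\frac{\tau}{\tau+\varepsilon},\qquad\theta=\frac{1-\lambda}{1+\lambda}=\frac{\varepsilon}{2\tau+\varepsilon}.$$
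The cross and self scalings (Chizat et al., 2018) solve
$$Z=K*(vp),\quad v=\big(K*(Z^{-\lambda}q)\big)^{-\lambda},\qquad z=K*\mu,\quad\mu=z^{-\lambda}q.\tag{1}$$
The optimal plans are $\pi^+=q(dx)\pi^+(dy|x)$ and $\pi=q(dx)\pi(dy|x)$, where
$$\pi^+(dy|x)=Z(x)^{-\lambda}K(x-y)v(y)p(dy),\qquad\pi(dy|x)=z(x)^{-\lambda}K(x-y)\mu(dy).$$
These two kernels have total masses $S=Z^{1-\lambda}$ and $s=z^{1-\lambda}$. The velocity of Jeon et al. is the sum of an attraction and a repulsion:
$$V=A+W,\qquad A(x)=\int(y-x)\,\pi^+(dy|x),\qquad W(x)=\int(x-y)\,\pi(dy|x).\tag{2}$$
We also write $A=S\,(T-x)$, where $T$ is the normalized barycenter.

### 3.2 Population and Mean Minibatch Dynamics

The *population flow* is
$$\dot X_t=V_{q_t}(X_t),\qquad X_0=\mathrm{id},\qquad q_t=(X_t)_\#q_0.\tag{3}$$
Training instead uses a field $\widehat V_B$ computed from three independent batches of size $B$: sources $x_i\sim q$, targets $y_j\sim p$, and self-references $x_j'\sim q$. The *mean minibatch flow* is (3) with velocity $\mathbb E[\widehat V_B(x_1)\mid x_1=x]$.

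**Proposition 1 (Well-posedness).** *For every $q_0\in\mathcal P(\mathbb R^d)$, each flow has a unique global solution with $X_t-\mathrm{id}$ bounded on bounded time intervals. On such intervals, the velocity is bounded and Lipschitz. The population flow satisfies $\int_0^\infty\|V_{q_t}\|^2_{L^2(q_t)}dt\le2(2\tau+\varepsilon)$.*

The proof is in Appendix A. Write $\mathbb B_r$ for the closed ball of radius $r$ about the origin. We measure the initial density and the escaped mass by
$$\mathcal H(q_0)=\int\big(\log_+q_0+\log(1+|x|)\big)dq_0,\qquad m_\infty=\lim_{r\to\infty}\liminf_{t\to\infty}q_t(\mathbb R^d\setminus\mathbb B_r).$$

## 4 Long-Time Behavior of UW-Flow

### 4.1 Recurrence and Transience

For a slowly varying density, (1) suggests $s\propto q^\theta$. Far from the target, (3) should then resemble the porous medium equation $\partial_tq=c\,\Delta q^{1+\theta}$. The proofs do not use this heuristic, but it predicts the following theorem.

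**Theorem 1 (Recurrence and transience).** *Let $p$ be compactly supported and $\tau<\infty$. Let $q_t$ be the population flow from a density with $\mathcal H(q_0)<\infty$. All constants below are independent of $q_0$.*

*(i) If $d\le2$, there are $R_1,\delta_0,C>0$ such that $q_t(\mathbb B_{R_1})\ge\delta_0$ at some time $t\le e^{C(1+\mathcal H(q_0))}$, and again at arbitrarily large times.*

*(ii) If $d\ge3$ and $0<a<d-2$, there are $\beta,C>0$ such that, for all $R\ge2$ and $t\ge0$,*
$$q_t(\mathbb B_{R+t^\beta})\le C\left[\int\min\Big\{1,\frac{R^a}{|x|^a}\Big\}dq_0+\frac{\mathcal H(q_0)+\log R}{\sqrt R}\right].\tag{4}$$

At the endpoint $a=d-2$, the integral in (4) would be the probability that Brownian motion started from $q_0$ hits $\mathbb B_R$.

For example, take $q_0=\mathcal N(0,L^2I)$ or $q_0=\mathcal N(Le_1,I)$ with $L\ge2$. For $d\le2$, the time in (i) is at most $L^C$, although the Gibbs kernel at distance $L$ is $e^{-L^2/2\varepsilon}$. For $d\ge3$, choosing $a=\frac12$ and $R=\sqrt L$ for large $L$ gives
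$$m_\infty\ge1-CL^{-1/4}\log L.$$

The difficulty is that the repulsion need not be isotropic. Mass on a line through a Dirac target, for instance, stays on that line in every dimension. Entropy dissipation controls this anisotropy, but the target can concentrate mass and thereby produce unlimited entropy. In Appendix B we show that, while little mass is nearby, the target traps everything that reaches it. We also show that its attraction cancels the entropy that trapped mass produces outside the trap. The remaining dissipation is only $O(\log t)$, which is enough for an approximate Itô formula.

### 4.2 Separated Modes

Escape also occurs when the initialization has the scale of the data and covers every mode.

**Theorem 2 (Loss of mass under mode separation).** *Let $d\ge3$ and $\tau<\infty$. Fix distinct points $y_1,\dots,y_N$, positive weights $b_i$ summing to one, and compactly supported laws $p_i$, none concentrated on a hyperplane. Fix a bounded density $g$ with finite logarithmic moment that is bounded away from zero near each $y_i$. Set*
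$$p=\sum_ib_i\,p_i(\cdot-Ly_i),\qquad q_0=L^{-d}g(\cdot/L).$$
*There are $\beta,C>0$ such that, for all large $L$ and all $t\ge0$, the population flow satisfies*
$$q_t\big\{x:\min_i|x-Ly_i|\le\sqrt L+t^\beta\big\}\le CL^{-1/4}\log L.$$
*In particular, $m_\infty\to1$ as $L\to\infty$.*

The proof is in Appendix B. If $g$ has compact support, Feng's bound applies to the balanced flow uniformly in $L$. Mode separation thus reverses the comparison of Jeon et al. when the source modes are not already matched: the balanced flow ends within distance $O(\sqrt{\varepsilon d})$ of the target, while UW-Flow loses nearly all of its mass.

### 4.3 Gaussian Initialization and Finite Batches

Write $x=(x',x'')\in\mathbb R^{d-k}\times\mathbb R^k$ and $\rho=|x''|$. Call a measure *invariant* if orthogonal transformations of $x''$ preserve it. Every measure on the subspace $\{x''=0\}$ is invariant, and so is every radial measure.

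**Theorem 3 (Escape for invariant targets).** *Let $k\ge3$ and $\tau<\infty$. Let $p$ and $q_0$ be invariant, with $p$ compactly supported.*

*(i) Suppose $q_0\ge c\,\mathcal N(0,\sigma^2I)$ for some $c>0$, with*
$$\sigma^2>\varepsilon\,\frac{\tau+\varepsilon}{2\tau+\varepsilon}.$$
*Then the population flow is not tight, so it does not converge weakly to any probability measure.*

*(ii) Suppose $q_0\ge c\,\mathcal N(0,\sigma^2I)$ for some $c>0$, with $\sigma^2>2\tau+\varepsilon$. Then for every $B\ge1$ the mean minibatch flow is not tight.*

*(iii) Suppose $p$ is supported in $\{\rho\le r_0\}$. As $\varepsilon\to0$ with $p$, $q_0$ and $\tau/\varepsilon$ fixed, the population flow satisfies*
$$\liminf_{\varepsilon\to0}m_\infty\ge\int_{\rho>r_0}\Big(1-\frac{r_0^{k-2}}{\rho^{k-2}}\Big)dq_0.$$

The proof is in Appendix C. The threshold in (i) is at most $\varepsilon$. Hence, for $\varepsilon<1$, no finite $\tau$ makes the population flow converge from $\mathcal N(0,I)$ to any such target. Parts (i) and (ii) also apply to the arbitrarily small perturbations $(1-c)p+c\,\mathcal N(0,\sigma^2I)$ of the target.

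The integral in (iii) is the probability that Brownian motion started from $q_0$ never meets $\{\rho\le r_0\}$. For $q_0=\mathcal N(0,I_3)$ and $p$ uniform on the unit ball, it exceeds $0.31$. For a Gaussian initialization and a target on $\{x''=0\}$, it equals one.

## 5 Conclusion

Marginal relaxation limits the influence of distant samples on a minibatch velocity. It also removes the confinement that keeps the balanced flow near the data. For compactly supported targets in dimension at least three, this can cause a permanent loss of mass from smooth, positive initial densities.

**Limitations.** Our results concern continuous-time dynamics on all of $\mathbb R^d$, without a parametric generator or step noise. Theorem 1(i) does not assert convergence, and the constants in Theorems 1 and 2 depend on the dimension and the target. The finite-batch result requires invariance. We do not claim that the variance thresholds in Theorem 3 are sharp. They may not be met when $\varepsilon$ and $\tau$ are scaled by the feature dimension, as in image experiments.

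## References

- M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.* 87, 2018.
- A. X. Feng. Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478, 2026.
- J. Han, P. Li, Q. Guo, R. Xu, S. Ermon, E. J. Candès. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755, 2026.
- M. Hardion, T. Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv:2602.10726, 2026.
- J. Jeon, M. Park, J. Choi, J. Kim, Y. Min, M. Sung. Unbalanced W-Flow: Unbalanced Wasserstein drifting under finite-batch marginal fluctuations. arXiv:2610.18552, 2026.
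- R. Z. Khasminskii. Ergodic properties of recurrent diffusion processes and stabilization of the solution to the Cauchy problem for parabolic equations. *Theory Probab. Appl.* 5, 1960.
- T. Lacombe. An homogeneous unbalanced regularized optimal transport model with applications to optimal transport with boundary. arXiv:2201.02082, 2022.
- P.-L. Lions, S. Mas-Gallic. Une méthode particulaire déterministe pour des équations diffusives non linéaires. *C. R. Acad. Sci. Paris* 332, 2001.
- G. Pólya. Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Math. Ann.* 84, 1921.
- M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.
- T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé, G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.
- Y. Shen, M. Xia, J. Jing, L. Gan, C. Ling. One-step generative modeling via unbalanced optimal transport. arXiv:2609.32708, 2026.

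## A Basic Estimates and Well-Posedness

Dividing space by $\sqrt\varepsilon$ replaces $(\varepsilon,\tau)$ by $(1,\tau/\varepsilon)$ and leaves time unchanged. We therefore set $\varepsilon=1$. Throughout, $\xi=x-y$, and $c,C$ are positive constants that may change from line to line.

### A.1 Estimates for the Plans

**Lemma 1.** *Any positive solutions of (1) satisfy the following, with constants depending only on $d$ and $\tau$.*

*(a) For Borel $\Gamma\subset E\times F$,*
$$\pi^+(\Gamma)\le\big(q(E)p(F)\big)^{(1+\theta)/2}\sup_\Gamma K(\xi)^\theta.\tag{5}$$
*The same holds for $\pi$, with $p$ replaced by $q$. Thus both plans have mass at most one and Gaussian tails in $\xi$, and $\int|V|dq\le C$.*

*(b) We have $z\le1$. Every unit cube $Q$ satisfies $\mu(Q)^2\le Cq(Q)$ and $\int_Qz^{-1}d\mu=\int_Qs^{-1/\theta}dq\le C$.*

*(c) Put $\Omega=1-\log z$ and $P(x,dy)=\pi(dy|x)/s(x)$. Then $P\Omega\le\Omega+C$ and $\int(|\xi|^2+\Omega(y))^2P(x,dy)\le C\Omega(x)^2$. In particular, $\int(1+|\xi|)^4\pi(dy|x)\le C\sqrt{s(x)}$.*

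*Proof.* (a) Let $G=d\pi^+/d(q\otimes p)$, and let $S^*$ be the density of the second marginal of $\pi^+$ with respect to $p$. By (1), $Z^{-\lambda}=S^{-\tau}$ and $v=(S^*)^{-\tau}$, so $K=G\,S^\tau(S^*)^\tau$. Since $(1+2\tau)\theta=1$, Hölder's inequality gives
$$\pi^+(\Gamma)\le\sup_\Gamma K^\theta\Big(\int_\Gamma\frac{d\pi^+}G\Big)^\theta\Big(\int_\Gamma\frac{d\pi^+}S\Big)^{\tau\theta}\Big(\int_\Gamma\frac{d\pi^+}{S^*}\Big)^{\tau\theta}.$$
The three integrals are at most $q(E)p(F)$, $q(E)$ and $p(F)$. The self case is identical.

(b) Positive definiteness of $K$ gives $z(x)^2\le\iint K\,d\mu\,d\mu\le1$. Next, $c\mu(Q)^2\le\pi(Q\times Q)\le q(Q)$. The last claim follows from $z\ge c\mu(Q)$ on $Q$.

(c) By (b),
$$\int e^{|\xi|^2/4}z(y)^{-1}P(x,dy)=z(x)^{-1}\int e^{-|\xi|^2/4}z(y)^{-1}\mu(dy)\le C/z(x).$$
Jensen's inequality gives the first claim. The resulting exponential tail bound for $|\xi|^2/4+\Omega(y)-\Omega(x)$ gives the second. ∎

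We record three consequences. For $\alpha,\alpha'>0$ we have $\alpha\le\alpha's+\alpha(\alpha/\alpha')^{1/\theta}s^{-1/\theta}$. Hence, if $0\le f\le1$ is supported in a ball of radius $\Lambda\ge1$, part (b) gives
$$\alpha\int f\,dq\le\alpha'\int fs\,dq+C\Lambda^d\alpha(\alpha/\alpha')^{1/\theta}.\tag{6}$$
The inequalities $z\ge K*(1_F\mu)$ and $Z\le\sup v$ give, respectively,
$$\pi(F|x)\le\big(K*(1_F\mu)(x)\big)^{1-\lambda},\qquad\sup_{\operatorname{supp}p}v\le\big(\min_{\operatorname{supp}p}K*q\big)^{-\lambda/(1-\lambda^2)}.\tag{7}$$

**Lemma 2.** *Let $\nu\ge0$ be a measure and let $\kappa,j>0$. Suppose $0<w(y)\le C_0(1+|\xi|)^{C_0}w(x)$ on a set carrying $\nu$. Then*
$$\iint w(x)(1+|\xi|)^jK^\kappa\,d\nu\,d\nu\le C(d,\kappa,j,C_0)\iint w(x)K^\kappa\,d\nu\,d\nu.$$

*Proof.* Partition space into unit cubes $Q$, and let $w_Q$ be a value of $w$ on $Q$. The right integral is at least $c\sum_Qw_Q\nu(Q)^2$. The left integral is at most a multiple of the same sum, by $2\nu(Q)\nu(Q')\le\nu(Q)^2+\nu(Q')^2$ and Gaussian decay. ∎

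### A.2 Proof of Proposition 1

**Existence of the scalings.** Since $\lambda<1$, the function $K(x-y)(K*p)(x)^{-\lambda}$ has Gaussian decay in $x$, uniformly for $y\in\operatorname{supp}p$. The cross equations therefore define a $\lambda^2$-contraction for $\log v$ in $C(\operatorname{supp}p)$.

Similarly, the self equation is a $\lambda$-contraction when $q$ has compact support. For general $q$, solve it for $q_j=q(\cdot\,|\,\mathbb B_j)$. Lemma 1 gives $K*q_j\le z_j\le1$ and $\mu_j(Q)\le C$. A subsequence of $z_j$ thus converges locally uniformly to a solution.

The Fenchel–Young inequality, applied to the identity $\log G+\tau\log S+\tau\log S^*=-|\xi|^2/2$, shows that the resulting plans are optimal. Their values lie in $[0,2\tau+1]$.

**Stability of the self term.** Let $X,X'$ be maps with $\sup|X-X'|\le\eta\le1$. Pull back the quantities $\Omega,P$ for $X_\#q_0$ by $X$, and $\Omega',P'$ for $X'_\#q_0$ by $X'$. Jensen's inequality in (1) and Lemma 1(c) give
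$$\Omega'-\Omega\le C\eta\,\Omega+\lambda P(\Omega-\Omega').$$
For $M>0$ put
$$\alpha=\sup\frac{(\Omega-\Omega')_+}{\Omega+M},\qquad\alpha'=\sup\frac{(\Omega'-\Omega)_+}{\Omega'+M}.$$
Both are at most one. Since $P\Omega\le\Omega+C$, we get $\alpha'\le C\eta+\lambda(1+C/M)\alpha$, and the same with $\alpha,\alpha'$ exchanged. Taking $M$ large gives $|\Omega-\Omega'|\le C\eta\min(\Omega,\Omega')$ for small $\eta$. The case $\eta=0$ proves uniqueness of $z$.

The logarithms of the two plan densities now differ by at most $C\eta(|\xi|+\Omega(x)+\Omega(y))$. Use $|G-G'|\le|\log G-\log G'|(G+G')$ and Lemma 1(c) to obtain $\sup|W\circ X-W'\circ X'|\le C\eta$. Lemma 1(c) also bounds $W$ and $\nabla W$.

**Stability of the cross term.** Put $\alpha=\sup_{\operatorname{supp}p}|\log v-\log v'|$. The pulled-back values of $\log Z$ differ by at most $\alpha+C\eta(1+|x|)$. By the Gaussian decay noted above, the conditional mean of $1+|x|$ given $y$ under $\pi^+$ is at most $C/(K*q)(y)$. Jensen's inequality then gives $\alpha\le\lambda^2\alpha+C\eta$. If $\operatorname{supp}p\subset\mathbb B_r$, then (7) gives
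$$S(x)\le Ce^{-(1-\lambda)(|x|-r)_+^2/2}.\tag{8}$$
Thus $A$ and $\nabla A$ are bounded, and $\sup|A\circ X-A'\circ X'|\le C\eta$. These constants depend on $q$ only through a lower bound for $K*q$ on $\operatorname{supp}p$.

**The flows.** Picard's theorem in the supremum norm gives a unique local population flow. Since $\int|X_t-X_0|dq_0\le Ct$, the lower bound for $K*q_t$ is uniform on bounded time intervals. The solution is therefore global.

Transport the optimal plans at time $t$ along the flow, and use them as competitors at nearby earlier and later times. The entropy terms do not change. Hence $\mathrm{UOT}(q_t,p)$ and $\mathrm{UOT}(q_t,q_t)$ are locally Lipschitz, with derivatives $-\int V\cdot A\,dq_t$ and $2\int V\cdot W\,dq_t$ almost everywhere. The energy decreases at rate $\|V\|^2_{L^2(q_t)}$, which proves the dissipation bound.

For a minibatch plan $\widehat\pi$, the Hessian of the objective dominates $\operatorname{diag}(1/\widehat\pi_{ij})$. A variation $\dot c$ of the costs therefore satisfies $\sum\dot{\widehat\pi}_{ij}^2/\widehat\pi_{ij}\le\sum\widehat\pi_{ij}\dot c_{ij}^2$. By (5) and Cauchy–Schwarz, $\widehat V_B$ is bounded and globally Lipschitz in all $3B$ points. Picard's theorem applies again. ∎

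## B Recurrence and Transience without Symmetry

We treat two settings together.

- **Setting I.** The target is any law on $\mathbb B_r$. Put $N=1$, $b_1=1$ and $c_1=0$.
- **Setting II.** The target is $\sum_ib_ip_i(\cdot-c_i)$, with the $p_i$ of Theorem 2 supported in $\mathbb B_r$. The separation $\ell=\min_{i\ne j}|c_i-c_j|$ is sufficiently large. (For $N=1$, use Setting I after a translation.)

Fix $R_0\ge2r+3$ with $(1-\lambda)R_0^2\ge8d$. Put $|x|_*=\min_i|x-c_i|$. The *cores* are $\mathcal B_i=c_i+\mathbb B_{R_0}$, and the *exterior* is $\mathcal O=\{|x|_*>R_0\}$. Constants $C'$ may depend on $R_0$, while constants $C$ do not. Neither depends on the centers.

Define
$$I=\iint_{\mathcal O\times\mathbb R^d}|\xi|^2d\pi^+,\qquad J=\sum_i\iint_{\mathcal B_i\times\mathcal O}|y-c_i|^2d\pi,\qquad D=\iint_{\mathcal O\times\mathcal O}(d-|\xi|^2)\,d\pi,$$
and $\mathcal D=I+J+D$. Write $\mu_{\mathcal O}=1_{\mathcal O}\mu$ and $K=K_0*K_0$ with $K_0$ Gaussian. Since $-\Delta K=(d-|\xi|^2)K$, we have $D=\|\nabla K_0*\mu_{\mathcal O}\|_2^2\ge0$.

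### B.1 Trapping and Entropy Production

**Lemma 3.** *There are $R_1\ge R_0$ and $\delta_0\in(0,\frac14]$ with the following property. Suppose $q\{|x|_*\le R_1\}\le\delta_0$. In Setting II, suppose also that $q(\mathcal B_i)\ge e^{-\ell}$ for all $i$. Then, on $\partial\mathcal B_i$, the field $V$ points strictly inward and $|V|\le C'/q(\mathcal B_i)$. Moreover,*
$$\frac{1-\lambda}4\,\mathcal D\le\int_{\mathcal O}\nabla\cdot V\,dq+C'\|V\|_{L^2(q)}^2.\tag{9}$$

*Proof.* Let $\eta>0$ be small, depending on $R_0$. By Lemma 1(b), $z$ is uniformly small on the cores if $R_1$ is large and $\delta_0$ is small. By Lemma 1(c), we may therefore assume
$$\mu(\mathcal B_i)\le\eta,\qquad\int(1+|\xi|)^4\pi(dy|x)\le\eta\quad(x\in\mathcal B_i).$$
Fix $i$ and translate so that $c_i=0$.

**The local attraction.** Put $\bar v=\int_{\mathbb B_r}v\,dp$, $\nu=1_{\mathbb B_r}vp/\bar v$ and $Z_i=\bar v\,K*\nu$. Since $v=(S^*)^{-\tau}$ and $\int S^*dp\le1$, Jensen's inequality gives $\bar v\ge b_i^{1+\tau}$. Hence $S\ge1/C'$ on $\mathcal B_i$.

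For $x\in\mathcal B_i$, the probability density $f_x=K(x-\cdot)/(K*\nu)(x)$ with respect to $\nu$ lies in $[1/C_1,C_1]$, where $C_1=C_1(R_0)$. Let $T_i(x)=\int yf_x\,d\nu$. In Setting I, $Z=Z_i$ and $T=T_i$.

In Setting II, (7) gives $v\le e^{C\ell}$ for large $\ell$. Also $Z\ge Z_i\ge c\,e^{-(|x|+r)^2/2}$, so (1) gives $v\ge c$ on this mode. Thus $\operatorname{Cov}_\nu\succeq e^{-C\ell}\,\mathrm{Id}$. On $\mathcal B_i$, the quantities $Z/Z_i-1$ and $|T-T_i|$ are at most $e^{-c\ell^2}$. By (7), so is the part of $W$ due to the other cores.

In both settings,
$$|y|^2Z_i(y)^{1-\lambda}\le4|y|_*^2S(y)\qquad(y\in\mathcal O).\tag{10}$$
This is immediate if $|y|\le2|y|_*$. Otherwise $|y|\ge2\ell/3$, and comparison with the nearest mode gives $Z_i(y)/Z(y)\le e^{-|y|^2/4}$.

On $\partial\mathcal B_i$ we have $|T_i|\le r<R_0/2$ and $|W|\le\eta$, so $V$ points strictly inward. The values of $S$ on $\mathcal B_i$ are within a factor $C'$ of one another, and $\int S\,dq\le1$. This gives $|V|\le C'/q(\mathcal B_i)$.

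**Trapped mass lies near a convex set.** Define the compact convex set
$$\mathcal C=\Big\{\int yf\,d\nu:\ 0\le f\le2C_1,\ \int f\,d\nu=1\Big\},$$
and let $\mathsf d(x)=\operatorname{dist}(x,\mathcal C)$. For $x\in\mathcal B_i$, put $s_0=\pi(\mathcal B_i|x)$ and $W_{\mathcal O}(x)=\int_{\mathcal O}\xi\,\pi(dy|x)$. Rearranging (2) gives
$$(S-s_0)x=ST_i-\int_{\mathcal B_i}y\,\pi(dy|x)+W_{\mathcal O}-V+(S-s_0)e,$$
where $e=0$ in Setting I and $|e|\le e^{-c\ell^2}$ in Setting II.

Replace each $y$ in the integral by its nearest point in $\mathcal C$. The integral becomes $s_0\bar y$, where $\bar y\in\mathcal C$ is represented by some density $f$. The point $x^*=(ST_i-s_0\bar y)/(S-s_0)$ is represented by the density $(Sf_x-s_0f)/(S-s_0)$. For small $\eta$, this density lies in $[1/(2C_1),3C_1/2]$, so $x^*\in\mathcal C$.

In Setting II, add $(y-\int y\,d\nu)\cdot\operatorname{Cov}_\nu^{-1}e$ to this density. The added term is uniformly small, so $x^*+e\in\mathcal C$ as well. In both settings,
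$$\mathsf d(x)\le C'\Big(\int_{\mathcal B_i}\mathsf d(y)\,\pi(dy|x)+|W_{\mathcal O}(x)|+|V(x)|\Big).$$
Take norms in $L^2(q|_{\mathcal B_i})$. The integral operator is symmetric with row sums at most $\eta$, so it has norm at most $\eta$. Cauchy–Schwarz gives $\|W_{\mathcal O}\|^2\le4\eta J$. Therefore
$$\int_{\mathcal B_i}\mathsf d^2dq\le C'\big(\eta J+\|V\|^2_{L^2(q)}\big).\tag{11}$$

**Attraction dominates the trapped mass.** If $x'\in\mathcal C$, Jensen's inequality gives $e^{y\cdot x'}\le2C_1\int e^{y\cdot y'}\nu(dy')$. It follows that
$$K(y-x)\le C'e^{|y|\mathsf d(x)}Z_i(y)\qquad(x\in\mathcal B_i,\ y\in\mathbb R^d).$$
Split the $i$th term of $J$ according to whether $|y|\mathsf d(x)\le1$. By symmetry of $\pi$, (7) and (10), the pairs satisfying this inequality contribute at most
$$\int_{\mathcal O}|y|^2\big(C'\eta Z_i(y)\big)^{1-\lambda}dq(y)\le C'\eta^{1-\lambda}I.$$
The other pairs satisfy $|y|^2\le|y|^4\mathsf d(x)^2$, so they contribute at most $C'\eta\int_{\mathcal B_i}\mathsf d^2dq$. Sum over $i$, apply (11), and take $\eta$ small. This gives
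$$5J\le\tfrac{1-\lambda}4I+C'\|V\|^2_{L^2(q)}.\tag{12}$$

**The divergence.** Since $A=Z^{-\lambda}\nabla Z$ and $W=-z^{-\lambda}\nabla z$,
$$\nabla\cdot A=\int(|\xi|^2-d)\,\pi^+(dy|x)-\lambda\frac{|A|^2}S,\qquad\nabla\cdot W=\int(d-|\xi|^2)\,\pi(dy|x)+\lambda\frac{|W|^2}s.$$
We have $|A|^2/S\le\int|\xi|^2\pi^+(dy|x)$. Also $|\xi|\ge R_0/2$ for $x\in\mathcal O$ and $y\in\operatorname{supp}p$. Hence $\int_{\mathcal O}\nabla\cdot V\,dq\ge\frac{1-\lambda}2I+D-4J$. Together with (12), this proves (9). ∎

### B.2 A Logarithmic Entropy Budget

Let $q_0$ be a density with $\mathcal H=\mathcal H(q_0)<\infty$. In Setting II, assume $q_0(\mathcal B_i)>e^{-\ell}$ for all $i$. Each $q_t$ has the density given by $q_t(X_t)=q_0/\det\nabla X_t$, so the masses of balls are continuous in time.

Let $t_*$ be the first time that $q_t\{|x|_*\le R_1\}\ge\delta_0$. By continuity and Lemma 3, no trajectory leaves a core before $t_*$. The core masses are thus nondecreasing, and Lemma 3 applies throughout $[0,t_*)$.

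**Lemma 4.** *For $t<t_*$,*
$$\int_0^t\mathcal D\le C\big(\mathcal H+\log(1+t)\big)+C'.$$

*Proof.* Draw $X_0\sim q_0$, and let $\varsigma$ be the entrance time of its trajectory into the cores. Liouville's formula gives
$$\int_0^t\!\int_{\mathcal O}\nabla\cdot V\,dq=\mathbb E\log\frac{q_0(X_0)}{q_{t\wedge\varsigma}(X_{t\wedge\varsigma})}.$$
The integrand vanishes on $\{\varsigma=0\}$, and the numerator contributes at most $\mathcal H$. We bound the denominator using $\mathbb E\log_+Y\le\log(1+\mathbb EY)$.

For the event $\{\varsigma>t\}$, take $Y=(1+|X_t|)^{-d-1}/q_t(X_t)$, which has $\mathbb EY\le C$. Since $\mathbb E|X_t-X_0|\le Ct$, this event contributes at most $C+(d+1)(\mathcal H+\log(1+Ct))$.

On $\{0<\varsigma\le t\}$, each trajectory crosses a core boundary exactly once. By the area formula, $(\varsigma,X_\varsigma)$ has density $q_u(x)|V_{q_u}(x)\cdot n|$ with respect to time and surface measure, where $n$ is the unit normal. The reciprocal of this density has expectation at most $C't$. This event therefore contributes at most
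$$\log(1+C't)+\mathbb E\big[\log_+|V(X_\varsigma)|;\,0<\varsigma\le t\big].$$
The entrance time into $\mathcal B_i$ has law $d\,q_u(\mathcal B_i)$, and $|V|\le C'/q_u(\mathcal B_i)$ on $\partial\mathcal B_i$. The last expectation is thus at most $N\int_0^1\log(C'/m)\,dm\le C'$.

Now integrate (9) and use the dissipation bound of Proposition 1. ∎

### B.3 An Approximate Itô Formula

Fix a center $c_i$ and put $\varrho=(R^2+|x-c_i|^2)^{1/2}$. Take either $R=0$ and $m=1$, or $R\ge1$ and $m=(R/\varrho)^a$. Define
$$\mathcal P=\iint_{\mathcal O\times\mathcal O}m(x)\varrho(x)^{-5/2}d\pi.$$

**Lemma 5.** *If $|\nabla^jf|\le Cm\varrho^{-j}$ on $\{\varrho\ge1\}$ for $j=1,2,3$, then*
$$\Big|\int_{\mathcal O}\nabla f\cdot V\,dq-\frac12\iint_{\mathcal O\times\mathcal O}\Delta f(x)\,d\pi\Big|\le\frac{C(\mathcal P+\mathcal D)}{\sqrt{\max(R,R_0)}}.$$

*Proof.* On $\mathcal O$ we have $\varrho\ge M:=\max(R,R_0)$. The attraction and the repulsion from the cores contribute at most $C(I+J)/M$. By symmetry, the remaining part equals
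$$\frac12\iint_{\mathcal O\times\mathcal O}(\nabla f(x)-\nabla f(y))\cdot\xi\,d\pi.$$
Its integrand is $\nabla^2f(x)[\xi,\xi]+O\big(m\varrho^{-3}(1+|\xi|)^C\big)$, with the weights evaluated at $x$. This is Taylor's formula when $|\xi|\le\varrho(x)/2$, and otherwise follows from $\varrho(x)\le2|\xi|$. By Lemma 2, the error integrates to at most $CM^{-1/2}\mathcal P$.

Put $z_{\mathcal O}=K*\mu_{\mathcal O}$. Since $\xi\xi^\top K=K\,\mathrm{Id}+\nabla^2K$,
$$\iint_{\mathcal O\times\mathcal O}\nabla^2f(x)[\xi,\xi]\,d\pi=\iint_{\mathcal O\times\mathcal O}\Delta f(x)\,d\pi+\int\nabla^2f:\nabla^2z_{\mathcal O}\,d\mu_{\mathcal O}.$$
Cauchy–Schwarz gives $|\nabla^2z_{\mathcal O}|^2\le C|\nabla K_0|*|\nabla K_0*\mu_{\mathcal O}|^2$. As in Lemma 1(b), the measure $\mu_{\mathcal O}/z_{\mathcal O}$ has bounded mass on unit cubes. Hence
$$\int|\nabla^2z_{\mathcal O}|^2z_{\mathcal O}^{-1}\,d\mu_{\mathcal O}\le CD.$$
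A second application of Cauchy–Schwarz bounds the term containing $\nabla^2z_{\mathcal O}$ by $CM^{-3/4}\sqrt{\mathcal PD}$. ∎

### B.4 Proof of Theorem 1(i)

Work in Setting I with $R=0$ and $f=\log|x|-|x|^{-1/2}$. For $d\le2$ we have $\Delta f\le-\frac14|x|^{-5/2}$. For $t<t_*$, Lemma 5 gives
$$\frac d{dt}\mathbb E[f(X_{t\wedge\varsigma});\varsigma>0]\le-\tfrac18\mathcal P+CR_0^{-1/2}(\mathcal P+\mathcal D).$$
The coefficient of $\log(1+t)$ in Lemma 4 is independent of $R_0$. Fixing $R_0$ large, we obtain
$$\int_{\mathcal O}\log|x|\,dq_t+\frac1{16}\int_0^t\mathcal P\le C'(1+\mathcal H)+\frac1{27}\log(1+t).\tag{13}$$

After enlarging $C'$, the right side is at most $\frac1{18}\log t$ for $t\ge t_1:=e^{C'(1+\mathcal H)}$. For $t_1\le t<t_*$, Markov's inequality and $\delta_0\le\frac14$ show that $E=\mathcal O\cap\mathbb B_{t^{1/9}}$ has mass at least $\frac14$. By (6) and $d\theta\le2$,
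$$c\,t^{-2/9}\le\int_Es\,dq_t\le t^{5/18}\mathcal P+J.$$
Thus $\mathcal P+J\ge c\,t^{-1/2}$. Integrate over $[t/2,t]$ and use (13) and Lemma 4. This gives $c\sqrt t\le C\log t$ whenever $2t_1\le t<t_*$, so $t_*\le\max(2t_1,C)$.

By Proposition 1, $\mathcal H(q_t)$ is finite at every time. Restarting the argument at any time proves the last assertion. ∎

### B.5 Proof of Theorems 1(ii) and 2

Fix $R_0$, so that $C'$ can be absorbed into $C$. Let $R\ge R_1$ be large. Put $\hat t=R^{1/\beta}+t$ and $R_t=\hat t^{\,\beta}$, with $\beta\in(0,1]$ chosen below. For each center, define
$$\varrho=(R_t^2+|x-c_i|^2)^{1/2},\qquad h_i=(R_t/\varrho)^a,\qquad H_i(t)=\mathbb E\,h_i(t\wedge\varsigma,X_{t\wedge\varsigma}).$$
Then $\Delta h_i\le-a(d-2-a)h_i\varrho^{-2}$ and $\partial_th_i\le ah_i/\hat t$. For $t<t_*$, Lemma 5 with $m=h_i$ gives
$$\dot H_i\le\frac a{\hat t}\int_{\mathcal O}h_i\,dq_t-c\,\mathcal P+CR_t^{-1/2}(\mathcal P+\mathcal D).$$

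The set $E=\mathcal O\cap\{h_i\ge1/R_t\}$ lies in a ball of radius $R_t^{1+1/a}$. Therefore $\int_Es\,dq_t\le R_t^n\mathcal P+J$, where $n=1+\frac52(1+1/a)$. Apply (6) with $\alpha=a/\hat t$ and $\alpha'=R_t^{-n-1}$ to get
$$\frac a{\hat t}\,q_t(E)\le\frac{\mathcal P+J}{R_t}+CR_t^{n'}\hat t^{-1-1/\theta},$$
where $n'$ depends only on $d,a,\theta$. Choose $\beta$ with $\beta(n'+1)\le1/\theta$. For large $R$, the terms containing $\mathcal P$ are absorbed, and
$$\dot H_i\le CR_t^{-1/2}\mathcal D+\frac C{\hat tR_t}.$$
Integration by parts and Lemma 4 give $H_i(t)\le H_i(0)+C(\mathcal H+\log R)/\sqrt R$.

The stopped value of $\sum_ih_i$ is bounded below for every trapped particle, and for every exterior particle with $|x|_*\le2R_t$. Hence, for $t<t_*$,
$$q_t\{|x|_*\le2R_t\}\le C\left[\int\min\Big\{1,\frac{R^a}{|x|_*^a}\Big\}dq_0+\frac{\mathcal H+\log R}{\sqrt R}\right].\tag{14}$$
The same holds with $2$ replaced by any fixed factor, which accounts for the normalization of $\varepsilon$. If the right side is smaller than $\delta_0$, continuity forces $t_*=\infty$. Note that $R+t^\beta\le2R_t$.

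In Setting I, this proves (4) when $R$ is large and the right side of (14) is below $\delta_0$. In all other cases, (4) is trivial after enlarging $C$.

For Theorem 2, take $c_i=Ly_i$, $a=\frac12$ and $R=\sqrt L$. Then $q_0(\mathcal B_i)\ge cL^{-d}>e^{-\ell}$ and $\mathcal H\le C\log L$. Since $g$ is bounded, the integral in (14) is at most $C(R/L)^{1/2}$. The right side of (14) is therefore at most $CL^{-1/4}\log L$, which is below $\delta_0$ for large $L$. ∎

## C Escape under Rotational Invariance

By uniqueness, both flows preserve invariance. Invariance supplies the isotropy that Appendix B obtained from entropy. No smallness assumption near the target is needed.

### C.1 A Common Form for the Self Couplings

For the mean minibatch flow, $W$ has the form (2) with the symmetric measure
$$\pi(dx,dy)=B^2\,\mathbb E[\widehat\pi_{11}\mid x_1=x,\,x_1'=y]\;q(dx)q(dy),$$
where $\widehat\pi$ is the minibatch self plan. We again write $s(x)=\pi(\mathbb R^d|x)$. The proof of (5), applied to the sample indices, gives $\widehat\pi_{11}\le B^{-1-\theta}K(\xi)^\theta$. The same bound for the cross plan gives
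$$|A(x)|\le B\int|\xi|K(\xi)^\theta dp(y).\tag{15}$$

Thus, for both flows, $\pi=g\,K^\kappa\,\nu\otimes\nu$ with $\nu$ invariant and $0\le g\le1$ symmetric. The parameters, together with an exponent $\vartheta$ used below, are:

| Flow | $\kappa$ | $\nu$ | $\vartheta$ |
|---|---|---|---|
| Population (with $g=1$) | $1$ | $\mu$ | $\theta$ |
| Mean minibatch | $\theta$ | $B^{(1-\theta)/2}q$ | $1$ |

**Lemma 6.** *If the mean minibatch flow is tight, then for every $\gamma>0$,*
$$1-g(x,y)\le\gamma(1+|\xi|)\tag{16}$$
*for all sufficiently large $|x|$, uniformly in $y$ and $t$.*

*Proof.* We may assume $|\xi|\le1/\gamma$. With probability at least $1-\gamma/2$, the other $2B-2$ points lie in a fixed ball. On this event, the diagonal entries of the kernel matrix are bounded below. The logarithms of the scalings $u_i,v_j$ are then bounded, because they form the fixed point of a $\lambda$-contraction whose value at zero is bounded.

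The off-diagonal entries in the first row and column tend to zero uniformly as $|x|\to\infty$. Hence $u_1\sim(K_{11}v_1/B)^{-\lambda}$ and $v_1\sim(K_{11}u_1/B)^{-\lambda}$. It follows that $\widehat\pi_{11}=u_1K_{11}v_1/B^2\sim B^{-1-\theta}K_{11}^\theta$. ∎

### C.2 Repulsion Increases a Subharmonic Function

Let $\Lambda\ge1$ and $\varrho=(\Lambda^2+|x|^2)^{1/2}$. Let $R=R(\varrho)$ satisfy
$$1/\gamma\le R\le\varrho^{1/4},\qquad\varrho|R'|+\varrho^2|R''|\le\gamma R.\tag{17}$$
Fix $0<a<k-2$, and put $h=(R/\rho)^a$ and $w=h/\rho^2$.

**Lemma 7.** *Let $\gamma$ be small, and suppose (16) holds when $\rho(x)\ge R(x)$. Then every invariant Borel set $E\subset\{\rho\ge R\}$ satisfies*
$$\iint_{E\times E}(\nabla h(y)-\nabla h(x))\cdot\xi\,d\pi\ge c\iint_{E\times E}w(x)\,d\pi.$$

*Proof.* Put $\pi_0=K^\kappa(1_E\nu)\otimes(1_E\nu)$ and $\mathcal P_E=\iint w(x)\,d\pi_0$. Let $e=\nabla\rho$, and let $\Pi$ project onto the $k-1$ directions tangent to the sphere in $x''$. By (17),
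$$-\nabla^2h=aw\big[\Pi-(a+1)ee^\top+O(\gamma)\big].$$
For $x,y\in E$, write $\mathcal E$ for any quantity bounded by $C\gamma(1+|\xi|)^C$. We claim that
$$(\nabla h(y)-\nabla h(x))\cdot\xi=aw(x)\big[|\Pi_x\xi|^2-(a+1)(e_x\cdot\xi)^2+\mathcal E\big],$$
$$\sqrt{w(y)}\,e_y=\sqrt{w(x)}\,(e_x+\mathcal E).$$
If $|\xi|\le\rho(x)/2$, then $w,e,\Pi$ have relative variation $O(|\xi|/\rho(x))=O(\gamma|\xi|)$ along the segment, and the claims follow. Otherwise they follow from $1/\gamma\le\rho(x)\le2|\xi|$, because $\rho^{-a-2}\le w\le1$ and $|\nabla h|\le C$ on $E$. By Lemma 2, $\iint w|\mathcal E|\,d\pi_0\le C\gamma\mathcal P_E$.

The function $z_E=K^\kappa*(1_E\nu)$ is invariant, so $\operatorname{tr}(\Pi\nabla^2z_E)=(k-1)\rho^{-1}e\cdot\nabla z_E$. Differentiate the kernel and integrate against $w1_E\nu$ to obtain
$$\iint w|\Pi_x\xi|^2d\pi_0=\Big(\frac{k-1}\kappa+O(\gamma)\Big)\mathcal P_E.$$
The matrix kernel $(\mathrm{Id}-\kappa\xi\xi^\top)K^\kappa=-\kappa^{-1}\nabla^2K^\kappa$ is positive semidefinite, as its Fourier transform shows. Testing it on the vector measure $\sqrt w\,e\,1_E\nu$ gives
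$$\iint w(e_x\cdot\xi)^2d\pi_0\le\Big(\frac1\kappa+C\gamma\Big)\mathcal P_E.$$
The left side of the lemma, with $\pi_0$ in place of $\pi$, is therefore at least $\big(a(k-2-a)/\kappa-C\gamma\big)\mathcal P_E$. By (16), replacing $\pi_0$ by $\pi$ adds another error of type $\mathcal E$. Since $\pi\le\pi_0$ on $E\times E$, the result follows. ∎

### C.3 A Moving Barrier

Fix $\eta\in(0,1]$ and $0<b<1/\vartheta$. Choose $\beta\in(0,\frac12)$ and then an integer $n$ such that
$$\beta(2d+2k/\vartheta)\le1/\vartheta-b,\qquad\tfrac34n\beta\ge1+b.$$
Put $\hat t=t_0+t$ and $\Lambda=\hat t^{\,\beta}$, so that $\varrho$ and $R$ depend on time. Define
$$\zeta=\rho/R,\qquad\omega(\zeta)=\min\Big\{1,\frac{(\zeta-1)_+^n}{\eta^n}\Big\},\qquad\psi=\int_1^\zeta\omega(u)\,au^{-a-1}du,$$
and $\Psi(t)=\int\psi\,dq_t$. Then $0\le\psi\le1$, $\psi=0$ on $\{\rho\le R\}$, and $\nabla\psi=-\omega\nabla h$.

**Lemma 8.** *Let $\gamma$ be small and $t_0$ large, depending only on $d,k,\tau,B,a,\eta,b$. Suppose that at all times (17) holds, (16) holds when $\rho(x)\ge R(x)$, and*
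$$\int_{\rho\ge R}\big(|A|-\varrho^{-1/\beta}\big)_+dq_t\le\hat t^{-1-b}.\tag{18}$$
*Then $\Psi(t)\ge e^{-Ct_0^{-\beta}}\Psi(0)-Ct_0^{-b}$ for all $t\ge0$, with $C$ depending on the same parameters.*

*Proof.* **Repulsion.** Put $\underline\omega=\min(\omega(x),\omega(y))$ and $\omega_+=(\omega(x)-\omega(y))_+$. Then
$$\int\nabla\psi\cdot W\,dq=-\iint\underline\omega\,\nabla h(x)\cdot\xi\,d\pi-\iint\omega_+\nabla h(x)\cdot\xi\,d\pi.$$
Symmetrize the first term and apply Lemma 7 to the sets $\{\omega>u\}$, $0<u<1$. This shows that it is at least $c\iint\underline\omega\,w(x)\,d\pi$.

In the second term, pairs with $|\xi|>\Lambda^{1/8}$ contribute $O(\Lambda^{-n})$, by Gaussian decay. Consider a remaining pair with $\omega_+>0$, so that $\zeta(y)<\min(\zeta(x),2)$. Put $\delta=\varrho(x)^{-3/4}$. Convexity of $\rho$ and $|\nabla\log R|\le\gamma/\varrho$ give
$$-\nabla h(x)\cdot\xi\ge ah(x)\Big[1-\frac{\zeta(y)}{\zeta(x)}-\delta\Big].$$
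If $\zeta(y)\le(1-2\delta)\zeta(x)$, the right side is at least $ah\delta$.

Otherwise it is at least $-ah\delta$, and we have $\zeta(x)\le3$ and $\zeta(x)-\zeta(y)\le6\delta$. In this case $\omega(x)\le2^n\underline\omega+C\delta^n$. Also $h\delta=w\rho^2\delta\le9\Lambda^{-1/4}w$ by (17). Thus, in both cases,
$$-\omega_+\nabla h(x)\cdot\xi\ge ah\delta\,\omega_+-C\Lambda^{-1/4}w\,\underline\omega-C\Lambda^{-3n/4}.$$

For large $t_0$, the middle term is absorbed by $c\iint\underline\omega\,w\,d\pi$. On $\mathbb B_{\Lambda^2}\cap\{\rho\ge R\}$, both $w$ and $h\delta$ are at least $c\Lambda^{-2k}$. Since $\underline\omega+\omega_+=\omega(x)$, we conclude that
$$\int\nabla\psi\cdot W\,dq\ge c\Lambda^{-2k}\int_{\mathbb B_{\Lambda^2}}\omega s\,dq-C\hat t^{-1-b}.\tag{19}$$

**Attraction and motion of the barrier.** By (17), $|\partial_t\psi|\le C\omega\Lambda^2/(\hat t\varrho^2)$. Also $|\nabla\psi|\le C\omega$ and $\varrho^{-1/\beta}\le\Lambda^2/(\hat t\varrho^2)$. By (18),
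$$\int(\partial_t\psi+\nabla\psi\cdot A)\,dq\ge-\frac C{\hat t}\int_{\mathbb B_{\Lambda^2}}\omega\,dq-\frac C{\hat t\Lambda^2}\int\omega\,dq-C\hat t^{-1-b}.$$

Inequality (6) holds on $\{\rho\ge R\}$ with $\theta$ replaced by $\vartheta$. For the minibatch flow, this is because (16) gives $s\ge c\,q(Q\cap\{\rho\ge R\})$ on $Q\cap\{\rho\ge R\}$ for every unit cube $Q$. The first loss is therefore absorbed by the positive term in (19), up to
$$C\Lambda^{2d+2k/\vartheta}\hat t^{-1-1/\vartheta}\le C\hat t^{-1-b}.$$
For the second loss, use $\omega\le C\psi^{n/(n+1)}\le C(\Lambda\psi+\Lambda^{-n})$. Altogether,
$$\dot\Psi\ge-C\hat t^{-1-\beta}\Psi-C\hat t^{-1-b},$$
and Grönwall's inequality completes the proof. ∎

### C.4 Proof of Theorem 3

**Parts (i) and (ii).** Suppose that the flow is tight. Set $\chi_0=1+\tau$ for the population flow and $\chi_0=1+2\tau$ for the minibatch flow. The assumption on the variance is exactly $\sigma^2>\vartheta\chi_0$. We can therefore choose $\chi>\chi_0$, $\eta$ and $b$ with
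$$(1+2\eta)^2\chi/\sigma^2<b<1/\vartheta.$$

Tightness makes the constant in (8) uniform in time. By (8) or (15), $|A(x)|\le e^{-|x|^2/2\chi}$ for all large $|x|$ and all $t$. Take
$$R(\varrho)=\sqrt{(2\chi/\beta)\log\varrho}.$$
For large $t_0$, condition (17) holds and the integral in (18) vanishes. Condition (16) is trivial for the population flow and follows from Lemma 6 for the minibatch flow.

At time zero, $R\le(1+o(1))\sqrt{2\chi\log t_0}$ on $\mathbb B_{t_0^\beta}$ as $t_0\to\infty$. Put $r_1=(1+2\eta)\sqrt{2\chi\log t_0}$. On the set $\{|x'|\le1,\ r_1\le\rho\le r_1+1\}$ we then have $\zeta\ge1+\eta$, so $\psi\ge c$. The Gaussian lower bound on $q_0$ gives
$$\Psi(0)\ge t_0^{-(1+2\eta)^2\chi/\sigma^2-o(1)}.$$
This dominates $t_0^{-b}$. For a large fixed $t_0$, Lemma 8 yields $\inf_t\Psi(t)>0$. But $\psi$ vanishes on the ball of radius $\sqrt{2\chi\log\hat t}$, which tends to infinity. This contradicts tightness.

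**Part (iii).** After normalization, the target lies in $\{\rho\le r_0/\sqrt\varepsilon\}$ and the penalty $\tau/\varepsilon$ is fixed. Take $b=\frac12$, and set
$$t_0^\beta=\varepsilon^{-3},\qquad R(\varrho)=r_0/\sqrt\varepsilon+\log\varrho.$$
Condition (17) holds for small $\varepsilon$. Points with $\rho\ge R$ are at distance at least $\log\Lambda$ from the target, so (5) gives (18). The constants in Lemma 8 do not depend on $p$ or $q_0$, and hence $m_\infty\ge\Psi(0)-o(1)$.

In the original coordinates, $\zeta\to\rho/r_0$ pointwise on $\{\rho>0\}$ at time zero, with limit $\infty$ if $r_0=0$. Since $\psi\ge\big((1+\eta)^{-a}-\zeta^{-a}\big)_+$, Fatou's lemma gives
$$\liminf_{\varepsilon\to0}m_\infty\ge\int_{\rho>r_0}\Big((1+\eta)^{-a}-\frac{r_0^a}{\rho^a}\Big)_+dq_0.$$
Letting $\eta\to0$ and $a\to k-2$ proves the claim. ∎
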